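# Inside Compatible Clustering of Fingerprint Vectors: Approximation Below Two and Its Unique Games Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider *inside compatible clustering with at most $p$ missing values* (IECMV($p$)), in which $n$ fingerprint vectors are to be clustered so that as many compatible pairs as possible share a cluster. The best ratio known for this problem is 2, whatever the value of $p$. We ask how the best possible ratio depends on $p$.

We give a deterministic $(2-2^{-p})$-approximation algorithm, which runs in polynomial time for $p=O(\log n)$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that for no fixed $p\ge4$ can the ratio $2-4\cdot3^{-p/3}$ be achieved in polynomial time. Under these assumptions the approximation threshold is thus $2-2^{-\Theta(p)}$; the constant in the exponent remains open. When each fingerprint lies in at most $k$ maximal clusters, we obtain the ratio $2-1/k$ and, for fixed $k\ge3$ and under the same assumptions, rule out $2-3/k$.

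*Keywords:* Approximation algorithms, oligonucleotide fingerprinting, clustering, unique games

## 1 Introduction

This paper concerns the clustering of binarized fingerprints with missing values, a task which comes from the analysis of DNA clone libraries (Figueroa, Borneman & Jiang 2004). A fingerprint is a vector over $\{0,1,N\}$, where $N$ marks an undecided hybridization experiment. A cluster must consist of fingerprints that agree wherever they are decided. In IECMV($p$), each fingerprint has at most $p$ symbols $N$, and the goal is to maximize the number of pairs placed in a common cluster.

The problem was introduced in (Figueroa, Goldstein, Jiang, Kurowski, Lingas & Persson 2005), where it was approximated with ratio $2^{2p-1}$. In (Bonizzoni, Della Vedova & Dondi 2005), IECMV(2) was shown to be APX-hard, and repeatedly taking a largest cluster was shown to give the ratio 2. The same greedy bound holds for the *maximum edge clique partition* problem in any graph in which largest cliques can be found (Dessmark, Jansson, Lingas, Lundell & Persson 2007). To our knowledge, the ratio 2 has not been improved for any $p\ge2$, and no hardness factor growing with $p$ is known. Recent results on minimizing the number of separated pairs, such as (Cao & Xu 2026a), concern the complementary objective, whose ratios do not carry over.

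The greedy bound leaves it unclear whether having few missing values helps at all. We show that it does, by giving a $(2-2^{-p})$-approximation. Our main result is that, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the advantage over 2 must be exponentially small in $p$. Under the same assumptions, the advantage is between $1/k$ and $3/k$ when each fingerprint lies in at most $k\ge3$ maximal clusters.

The difficulty in the lower bound is geometric. A fingerprint is a $p$-dimensional subcube of a hypercube. The reduction must give a role to exponentially many of its corners, while making all its other corners useless. We embed a unique game in two layers of a hypercube and take products of stars in the embedded game. A star generalizes the encoding of an edge by two symbols $N$ in (Figueroa et al. 2005).

Several other ingredients are borrowed:

- The use of pairwise independence follows (Austrin & Mossel 2009).
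- The passage from coverage bounds to cluster sizes is in the spirit of (Feige, Lovász & Tetali 2004, Cardinal, Fiorini & Joret 2008).
- The minimax step in Lemma 5 is the dense model argument of (Gowers 2010, Reingold, Trevisan, Tulsiani & Vadhan 2008).
- A product pattern of $3^{p/3}$ corners also occurs in (Johnson & Talbot 2010).
- Our algorithm uses the rounding of (Kleinberg & Tardos 2002), applied to maximization as in (Langberg, Rabani & Swamy 2006). The gain over 2 comes from a duality argument.

Section 2 gives the definitions. In Section 3 we embed unique games in the hypercube, and in Section 4 we prove the hardness result. Section 5 contains the approximation algorithm, together with an exact algorithm for $p=1$.

## 2 Definitions

A *fingerprint* is a vector in $\{0,1,N\}^l$. Its *resolved vectors* are obtained by replacing each $N$ with 0 or 1. Two fingerprints are *compatible* if they have a common resolved vector. A *cluster* is a set of pairwise compatible fingerprints. Arguing position by position, we see that all members of a cluster have a common resolved vector.

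**Definition 1** An instance of *IECMV($p$)* is a set $F$ of fingerprints of equal length, each with at most $p$ symbols $N$. The task is to partition $F$ into clusters $F_1,F_2,\dots$ so as to maximize $\sum_i\binom{|F_i|}{2}$. The *frequency* of $F$ is the largest number of inclusion-maximal clusters containing one fingerprint.

A maximal cluster consists of all fingerprints having some given resolved vector. Hence the frequency is at most $2^p$.

**Definition 2** A *unique game* is a bipartite multigraph $(U,V,E)$ with a permutation $\pi_e$ of $[A]$ on each edge. A labeling $L:U\cup V\to[A]$ *satisfies* $e=uv$, where $u\in U$, if $L(v)=\pi_e(L(u))$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

The *Unique Games Conjecture* (UGC) states that for every $\zeta>0$ there is an $A$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$ (Khot 2002). We use its standard equivalent form in which the graph is regular on each side; see (Khot & Regev 2008). A proof of the conjecture has recently been announced (see Cao & Xu 2026b). We keep it as a hypothesis.

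For a function $f$ on a product of Bernoulli spaces, let $\mathrm{Inf}^{\le D}_a(f)=\sum_{S\ni a,\,|S|\le D}\hat f(S)^2$, where the coefficients refer to the orthonormal product basis. If $f$ takes values in $[0,1]$, these influences sum to at most $D$. We need the following theorem of (Mossel 2010), in the form used in (Austrin & Mossel 2009).

**Fact 1** *Let $\nu_0$ be a pairwise independent distribution on $\{0,1\}^k$ with full support, and let $\varepsilon>0$. There are $\kappa>0$ and $D$ with the following property, for every finite set $I$. Draw $\omega_1,\dots,\omega_k\in\{0,1\}^I$ by sampling $(\omega_1(a),\dots,\omega_k(a))$ from $\nu_0$, independently for each $a\in I$. Suppose that $f_1,\dots,f_k:\{0,1\}^I\to[0,1]$, and that each $a\in I$ has $\mathrm{Inf}_a^{\le D}(f_i)\ge\kappa$ for at most one $i$. Then*
$$\Bigl|\,\mathbb E\prod_i f_i(\omega_i)-\prod_i\mathbb E f_i\,\Bigr|\le\varepsilon .$$

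## 3 Embedding unique games in the hypercube

Fix $\zeta>0$ and a regular unique game $\mathcal G=(U,V,E)$ with $A\ge2$ labels. Identify $U$ with $\mathbb Z_z$. By taking disjoint copies, we may assume that $z$ is as large as we wish. Choose $h$ with $A2^{-h}\le\zeta$, and put
$$\Gamma=\mathbb Z_z\times\mathbb Z_z^h\times\mathbb Z_z^h,\qquad g(a,b,b')=a+\langle b,b'\rangle\in U .$$
All fibers of $g$ have the same size. Moreover, every nontrivial character $\chi$ of $\Gamma$ satisfies
$$\bigl|\mathbb E_{\sigma\in g^{-1}(u)}\,\chi(\sigma)\bigr|\le2^{-h}.\tag{1}$$
To see this, let $(\alpha,\beta,\beta')$ be the frequency of $\chi$. If $\alpha=0$, the mean is zero. Otherwise substitute $a=u-\langle b,b'\rangle$ and average over $b'$. Only vectors $b$ with $\alpha b=\beta'$ contribute, and they form at most a $2^{-h}$ fraction of all vectors.

Let $R\ge3$ and $q$ be integers. A random *top* is generated as follows.

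1. Choose $v\in V$ uniformly, and choose independent uniform edges $e_j=u_jv$ at $v$, for $j\in[R]$.
2. Choose a matrix $(y_{ij})\in\Gamma^{R\times R}$ uniformly, subject to $g\bigl(\sum_{i\ne j}y_{ij}\bigr)=u_j$ for every $j$.

The $j$-th *bottom* of the top consists of the index $j$ and the matrix with row $j$ erased. This bottom determines $u_j$.

Let $\Sigma=\Gamma^R$ be the set of possible rows, and let $M_0=|\Sigma|^{R-1}$. The $j$-th bottom is uniform among its $M_0$ possible values. Indeed, $u_j$ is uniform, and the constraint on every other column involves the erased row.

Generate a set $Y$ of $M=qM_0$ independent tops. Different trials count as different tops, even if their matrices agree. Let $\mathcal H$ be the unique game in which each top is joined to its $j$-th bottom by an edge with permutation $\pi_{e_j}$, for each $j$. The permutation maps labels of the bottom to labels of the top. For fixed $h,R,q$, the size of $\mathcal H$ is polynomial in that of $\mathcal G$.

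**Lemma 1** *Let $q\ge2\zeta^{-2}\ln A$ and $R\ge1/\zeta$. The following hold with probability tending to 1 as $z\to\infty$. If $\mathcal G$ has value at least $1-\zeta$, then $\mathcal H$ has value at least $1-2\zeta$. If $\mathcal G$ has value at most $\zeta$, then $\mathcal H$ has value at most $2\sqrt\zeta$.*

**Proof:** For the first claim, give each top the label of its vertex $v$, and give each bottom the label of the vertex $u_j$ that it determines. Every $e_j$ is a uniform edge of $\mathcal G$, so the law of large numbers applies.

For the second claim, fix $j\ne j'$ and a labeling of all bottoms with these two indices. Call a top *consistent* if its $j$-th and $j'$-th bottoms propose the same label for it. We show that a random top is consistent with probability at most $2\zeta$.

Let $W$ denote the rows other than $j$ and $j'$. Every column constraint involves row $j$ or row $j'$. Hence $W$ is uniform and independent of $(v,e_1,\dots,e_R)$. Condition on all of these. The conditional law of row $j'$ depends only on $(W,u_j)$, and that of row $j$ only on $(W,u_{j'})$.

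The four entries of these two rows in columns $j$ and $j'$ are independent of each other and of the rest. The remaining parts of the two rows have the form $\eta$ and $\xi-\eta$. Here $\eta$ is uniform on $\Gamma^{R-2}$, and $\xi$ is independent of $\eta$ and has independent coordinates, each uniform on a translate of a fiber of $g$. For $f,f':\Gamma^{R-2}\to[0,1]$ we have
$$\mathbb E\,f(\xi-\eta)f'(\eta)=\sum_\chi\hat f(\chi)\hat f'(\chi)\,\mathbb E\chi(\xi).$$
By (1) and Parseval's identity, this differs from $\mathbb Ef\cdot\mathbb Ef'$ by at most $2^{-h}$. Now sum over the $A$ labels that could be proposed. The probability of consistency changes by at most $A2^{-h}\le\zeta$ if the two rows are drawn independently from their conditional laws.

After this change, each fixed $W$ defines two independent random labelings $L,L'$ of $U$. Consistency becomes the event $\pi_e(L(u))=\pi_{e'}(L'(u'))$, for independent edges $e=uv$ and $e'=u'v$ at a random $v$. Labeling $v$ by $\pi_{e'}(L'(u'))$ shows that this event has probability at most the value of $\mathcal G$. This proves the bound $2\zeta$.

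By Hoeffding's inequality, more than a $3\zeta$ fraction of $Y$ is consistent with probability at most $e^{-2\zeta^2M}\le A^{-4M_0}$. There are at most $R^2A^{2M_0}$ choices of $j,j'$ and the labeling. So, with probability tending to 1, this happens for none of them. If two edges at a top are satisfied, the top is consistent for their indices. By the Cauchy–Schwarz inequality, the square of the value of $\mathcal H$ is therefore at most $1/R+3\zeta\le4\zeta$. □

A random *$m$-star* is obtained by choosing a uniform edge of $\mathcal H$, taking its bottom, and choosing $m$ independent uniform tops adjacent to that bottom. These tops are the *leaves*. Each leaf is uniform on $Y$, and its edge to the bottom is uniform in $\mathcal H$.

We encode stars by fingerprints whose positions are the pairs in $[R]\times\Sigma$. The *vector of a top* has 1 at $(i,\sigma)$ if row $i$ of its matrix is $\sigma$, and 0 elsewhere. The fingerprint of a star whose bottom has index $j$ has

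- 1 at the $R-1$ positions given by the rows of the bottom;
- $N$ at $(j,\sigma)$ whenever $\sigma$ is row $j$ of a leaf;
- 0 elsewhere.

It has at most $m$ symbols $N$, and the vectors of all its leaves resolve it. Two stars *collide* if they have the same bottom, or if a leaf of one and a leaf of the other are different tops with the same matrix.

**Lemma 2** *Stars have the following properties.*

*(a) For $f:Y\to[0,\infty)$, the leaves satisfy $\mathbb E\prod_{i=1}^m f(y_i)\ge(\mathbb Ef)^m$.*

*(b) Choose a uniform top, and independently complete it to two random $m$-stars, in each of which it is a specified leaf. The resulting $2m-1$ tops are distinct except with probability at most $4m^2/q$.*

*(c) If two stars do not collide, every common resolved vector of their fingerprints is the vector of a common leaf.*

*(d) Let $\beta$ be the probability that two independent $m$-stars collide. Then, over the choice of $\mathcal H$, we have $\mathbb E[M\beta]\le(q+1)/R+m^2q/|\Gamma|$.*

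**Proof:** For (a), condition on the bottom and apply Jensen's inequality.

There are $MR$ edges and at most $M_0R$ bottoms. So the bottom of a random star has expected reciprocal degree at most $1/q$. This bounds the probability that a new leaf equals any specified other leaf, and (b) follows.

For (c), consider a resolved vector of a star whose bottom has index $j$. If it has exactly one 1 in $\{j\}\times\Sigma$, it is the vector of a leaf. Otherwise $j$ is the only index at which the number of 1's differs from one, and the vector determines the bottom.

For (d), two independent stars have the same bottom with probability at most $\frac1R\bigl(\frac1M+\frac1{M_0}\bigr)$, on average over $\mathcal H$. The entry $y_{jj}$ is uniform and independent of the $j$-th bottom. Hence two independently generated tops have the same matrix with probability at most $1/(M_0|\Gamma|)$. □

## 4 The hardness of approximating IECMV($p$)

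Fix integers $m_1,\dots,m_t\ge2$, and put
$$p=m_1+\dots+m_t,\qquad k=m_1m_2\cdots m_t .$$
We assume $k\ge3$. Fix also a small rational $\varepsilon>0$. Constants in $O(\cdot)$ depend only on $k$.

Let $\mathcal C=[m_1]\times\dots\times[m_t]$, and define a distribution $\nu_0$ on $\{0,1\}^{\mathcal C}$ as follows. With probability $\varepsilon$, choose independent bits of mean $1/(k-1)$. Otherwise, choose the all-ones vector with probability $1/(k-1)^2$, and a uniform unit vector with the remaining probability. Each bit has mean $1/(k-1)$, and any two bits are both 1 with probability $1/(k-1)^2$. Thus $\nu_0$ is pairwise independent and has full support. It gives the zero vector probability at most $\varepsilon$.

Take $\kappa$ and $D$ from Fact 1. Choose $\zeta>0$ so that
$$2p\zeta\le\varepsilon,\qquad 2k^2(D/\kappa)^2\sqrt\zeta\le\varepsilon ,$$
and let $A$ be given by the UGC. Let $\Omega=\{0,1\}^{[A]^t}$, with the product measure $\mu$ of bias $1/(k-1)$. Put $B=1/\min_\omega\mu(\omega)$ and $C=B^k$.

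The remaining parameters are a multiple $d$ of $k$ and the numbers $q,R,z$ of Section 3. Each is taken sufficiently large in terms of the earlier ones, in the order $d,q,R,z$. *With high probability* means with a probability that can be brought arbitrarily close to 1 in this way.

Construct $\mathcal H$. The elements of $X=Y^t$ are called *points*. A random *cube* $Q$ consists of $t$ independent stars, the $j$-th having $m_j$ leaves. For $c\in\mathcal C$, its *corner* $x_c\in X$ is formed by taking leaf $c_j$ of the $j$-th star, for each $j$. Each corner is uniform on $X$.

The fingerprint of $Q$ is the concatenation of the fingerprints of its stars. It has at most $p$ symbols $N$. Cubes with a common corner have compatible fingerprints.

Put $\gamma=4p^2/q$. Lemma 2(b), applied in each of the $t$ blocks, gives the following.

> $(*)$ Let two cubes be generated independently, given that a specified corner of each equals the same uniform point. Then their $2k-1$ corners are distinct except with probability at most $\gamma$.

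The permutations on the edges of $Q$ define, for each $c$, a bijection $\pi_c$ of $[A]^t$. It maps labels of the $t$ bottoms to labels of the $t$ tops in $x_c$. Let $\nu_Q$ be the distribution of $(\omega_c)_{c\in\mathcal C}\in\Omega^{\mathcal C}$ obtained by drawing $(\omega_c(\pi_c(a)))_{c\in\mathcal C}$ from $\nu_0$, independently for each $a\in[A]^t$. Each $\omega_c$ has law $\mu$.

The instance is now built in three steps. Put $n=d|X|/k$.

1. Give each point $x$ an independent *tag* $\tau(x)\sim\mu$. For a cube $Q$, let
$$\rho_Q=\frac{\nu_Q\bigl((\tau(x_c))_{c}\bigr)}{\prod_c\mu(\tau(x_c))}\in[0,C].$$
2. Sample $Cn$ independent cubes, and *keep* each with probability $\rho_Q/C$. Let $\deg(x)$ count the occurrences of $x$ as a corner of a kept cube.
3. Delete every kept cube having a corner of degree greater than $2d$. Also delete both members of every pair of kept cubes that have compatible fingerprints and whose stars collide in some block.

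Let $F$ consist of the fingerprints of the surviving cubes. The construction takes randomized polynomial time.

**Lemma 3** *The surviving cubes have distinct fingerprints, the members of any cluster have a common corner, and $F$ has frequency at most $k$. With high probability, $(1-\varepsilon)n\le|F|\le2n$.*

**Proof:** Equal fingerprints force equal bottoms, and so lead to deletion. Now take a cluster of at least two members and a common resolved vector. In each block, its members' stars do not collide. By Lemma 2(c), that block of the vector is the vector of one top, which is a leaf of all these stars. This gives a common corner. Consequently, every maximal cluster consists of all surviving cubes with some given corner, and the frequency is at most $k$.

If the corners of $Q$ are distinct, then $\rho_Q$ has mean 1 over the tags, even when the tag of one corner is given. Hence $\rho_Q\rho_{Q'}$ has mean 1 for two such cubes sharing exactly one corner. Take expectations over the tags, the samples and a uniform point $x$. By $(*)$,
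$$\mathbb E\deg(x)\ge(1-\gamma)d,\qquad \mathbb E\deg(x)^2\le kCd+(1+C^2\gamma)d^2 .$$
For any fixed $\delta>0$, it follows that with high probability
$$\sum_x(\deg(x)-d)^2\le\delta d^2|X| .$$
Then the number of kept cubes lies between $(1-\sqrt\delta)n$ and $(1+\sqrt\delta)n$. At most $\frac2d\sum_x(\deg(x)-d)^2\le2\delta kn$ of them have a corner of degree greater than $2d$.

Next fix $\delta'>0$, small in terms of $C,d,\varepsilon$. By Lemma 2(d), with high probability two independent stars collide with probability at most $\delta'/M$, in every block. They share a leaf with probability at most $p^2/M$. So two independent cubes are compatible and collide in some block with probability $O(\delta'/M^t)=O(\delta'/|X|)$. The expected number of such pairs of samples is $O(\delta'C^2dn)$. Markov's inequality completes the proof. □

Let $\mathrm{OPT}$ denote the optimum for $F$. We say that a cube *meets* a set of points if one of its corners lies in that set.

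**Lemma 4** *If $\mathcal G$ has value at least $1-\zeta$, then with probability at least $4/5$,*
$$2\,\mathrm{OPT}\ge nd\Bigl(\frac{k-1}{k}-O(\varepsilon)\Bigr).$$

**Proof:** By Lemma 1, we may fix a labeling satisfying a $1-2\zeta$ fraction of the edges of $\mathcal H$. It gives each point $x$ a tuple of labels $a(x)\in[A]^t$. Let $P$ consist of the points $x$ whose tag has 1 at position $a(x)$. With high probability, $|P|\le(1+\varepsilon)|X|/(k-1)$.

All $p$ edges of a random cube are satisfied with probability at least $1-2p\zeta$. In that case $a(x_c)=\pi_c(a)$ for one tuple $a$ and all $c$. If also the corners are distinct, the mean of $\rho_Q\mathbf 1[Q\text{ misses }P]$ over the tags is $\nu_0(0)\le\varepsilon$. Thus the expected number of kept cubes missing $P$ is at most
$$(\varepsilon+2p\zeta+C\gamma)n\le3\varepsilon n .$$
With probability at least $9/10$, this number is at most $30\varepsilon n$.

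By Lemma 3, at least $(1-31\varepsilon)n$ surviving cubes then meet $P$. Assign each of them to a corner in $P$. By the Cauchy–Schwarz inequality,
$$2\,\mathrm{OPT}\ge\frac{(1-31\varepsilon)^2n^2}{|P|}-2n .$$
Since $n/|X|=d/k$ and $d$ is large, the claim follows. □

For the converse, we first replace the single tag at each point by an average over all tags. Equip $X\times\Omega$ with the product of the uniform measure and $\mu$. Means, norms and inner products of functions on $X\times\Omega$ refer to this measure. For such a function $f$, define
$$\Lambda(f)=\mathbb E_Q\,\mathbb E_{\omega\sim\nu_Q}\prod_{c\in\mathcal C}f(x_c,\omega_c).$$
Put $w(x,\omega)=\mathbf 1[\tau(x)=\omega]/\mu(\omega)$, so that $0\le w\le B$. For $P\subseteq X$ we have
$$\mathbb E_Q\,\rho_Q\mathbf 1[Q\text{ meets }P]=\Lambda(w)-\Lambda(w\mathbf 1_{X\setminus P}).\tag{2}$$

**Lemma 5** *With high probability over the tags, for every $f$ with $0\le f\le w$ there is an $f^*:X\times\Omega\to[0,1]$ such that $|\mathbb Ef-\mathbb Ef^*|\le\varepsilon$ and $|\Lambda(f)-\Lambda(f^*)|\le\varepsilon$.*

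**Proof:** A *test* is a function
$$\varphi(x,\omega)=\mathbb E\Bigl[\prod_{c'\ne c}G_{c'}(x_{c'},\omega_{c'})\Bigm|x_c=x,\ \omega_c=\omega\Bigr],$$
where $c\in\mathcal C$ and each $G_{c'}$ takes values in $\{0,B\}$. Let $\mathcal T$ be the convex hull of the tests and their negatives. By multilinearity, $\mathcal T$ contains the analogous functions with $G_{c'}$ taking values in $[0,B]$. In particular, it contains the constant 1.

Write $\Phi_+=\max(\Phi,0)$ and $\Delta=\max_{\Phi\in\mathcal T}\langle w-1,\Phi_+\rangle$. The minimax theorem gives
$$\min_{0\le f^*\le1}\ \max_{\Phi\in\mathcal T}\langle f-f^*,\Phi\rangle=\max_{\Phi\in\mathcal T}\bigl(\langle f,\Phi\rangle-\langle1,\Phi_+\rangle\bigr)\le\Delta .$$
For a minimizing $f^*$, we get $|\mathbb Ef-\mathbb Ef^*|\le\Delta$. Replacing the $k$ factors of $\Lambda$ one at a time gives $|\Lambda(f)-\Lambda(f^*)|\le k\Delta$. It remains to show that $\mathbb E\Delta$ can be made arbitrarily small.

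Let $\sigma_x$ be independent uniform signs. The contraction inequality (Ledoux & Talagrand 1991) states that applying a 1-Lipschitz function that fixes zero to every coordinate does not increase $\mathbb E\sup_{b\in S}\sum_x\sigma_xb_x$, for a bounded set $S$ of vectors. Symmetrization over the independent tags, followed by this inequality, yields
$$\mathbb E\Delta\le2\,\mathbb E\max_{\varphi\text{ a test}}\Bigl|\frac1{|X|}\sum_x\sigma_x\varphi(x,\tau(x))\Bigr|.\tag{3}$$

Fix a small $\alpha>0$ and a test $\varphi$. Let $S\subseteq X$ contain each point independently with probability $\alpha$. Define $\varphi_S$ by inserting the factor
$$I_S(Q)=\alpha^{-(k-1)}\mathbf 1[x_{c'}\in S\text{ for all }c'\ne c]$$
into the expectation defining $\varphi$.

Expand $(\varphi_S-\varphi)^2$ using two conditionally independent cubes $Q,Q'$. When their $2k-1$ corners are distinct, $I_S(Q)-1$ and $I_S(Q')-1$ are independent and have mean zero. So $(*)$ gives
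$$\mathbb E_S\|\varphi_S-\varphi\|_2^2\le\gamma(B/\alpha)^{2k}.$$
Hence some $S$ with $|S|\le4\alpha|X|$ has $\|\varphi_S-\varphi\|_2\le\sqrt{2\gamma}\,(B/\alpha)^k$. Truncating $\varphi_S$ at $B^k$ does not increase this error.

The function $\varphi_S$ is determined by $c$, by $S$, and by the values of the $G_{c'}$ on $S\times\Omega$. There are therefore at most $ke^{\psi(\alpha)|X|}$ such functions, where $\psi(\alpha)\to0$ as $\alpha\to0$ and $\psi$ depends only on $k$ and $|\Omega|$.

In (3), replacing $\varphi$ by the truncated $\varphi_S$ changes the average by at most $B\|\varphi_S-\varphi\|_2$. The usual bound for the maximum of finitely many subgaussian variables now gives
$$\tfrac12\mathbb E\Delta\le B\sqrt{2\gamma}\,(B/\alpha)^k+B^k\sqrt{2\psi(\alpha)+2\ln(2k)/|X|}.$$
Choose $\alpha$ small and then $q$ large. □

The next lemma says that, when $\mathcal H$ has small value, the corners of a cube are hardly better for covering than $k$ independent points.

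**Lemma 6** *If $\mathcal H$ has value at most $2\sqrt\zeta$, then $\Lambda(f)\ge(\mathbb Ef)^k-2\varepsilon$ for every $f:X\times\Omega\to[0,1]$.*

**Proof:** Let $\mathcal L(x)$ be the set of tuples $a\in[A]^t$ with $\mathrm{Inf}_a^{\le D}(f(x,\cdot))\ge\kappa$. Then $|\mathcal L(x)|\le D/\kappa$. Call a cube *bad* if $\pi_c^{-1}\mathcal L(x_c)$ and $\pi_{c'}^{-1}\mathcal L(x_{c'})$ intersect for some $c\ne c'$.

Fix $c\ne c'$, choose $j$ with $c_j\ne c'_j$, and condition on all stars except the $j$-th. The corners $x_c$ and $x_{c'}$ are now functions of two leaves $y,y'$, which are independent given their bottom. Define two independent random labelings of $Y$. The first labels $y$ by the $j$-th coordinate of a random member of $\mathcal L(x_c)$, and the second does the same for $y'$ using $\mathcal L(x_{c'})$. Labels are arbitrary when the lists are empty.

If the two transformed lists intersect, then $y$ and $y'$ propose the same label for their bottom with probability at least $(\kappa/D)^2$. On the other hand, we can label every bottom with the proposal of a random neighbor under the second labeling. This shows that the overall probability of equal proposals is at most the value of $\mathcal H$. Summing over $c,c'$, a cube is bad with probability at most $2k^2(D/\kappa)^2\sqrt\zeta\le\varepsilon$.

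Put $\bar f(x)=\mathbb E_{\omega\sim\mu}f(x,\omega)$. Applying Fact 1 to the cubes that are not bad, we obtain
$$\Lambda(f)\ge\mathbb E_Q\prod_c\bar f(x_c)-2\varepsilon .$$

Finally, we show $\mathbb E_Q\prod_c\bar f(x_c)\ge(\mathbb E\bar f)^k$ by induction on $t$. The case $t=1$ is Lemma 2(a). Let $Q'$ consist of the first $t-1$ stars, with corners $x'_b$. Lemma 2(a) for the last star and Jensen's inequality give
$$\mathbb E_Q\prod_c\bar f(x_c)\ge\Bigl(\mathbb E_{y}\,\mathbb E_{Q'}\prod_b\bar f(x'_b,y)\Bigr)^{m_t}.$$
By induction and Jensen's inequality, the expression in parentheses is at least $(\mathbb E\bar f)^{k/m_t}$. □

**Lemma 7** *If $\mathcal G$ has value at most $\zeta$, then with high probability*
$$2\,\mathrm{OPT}\le nd\Bigl(\frac{k}{2k-1}+O(\varepsilon)\Bigr).$$

**Proof:** Assume the conclusions of Lemmas 1 and 5. Let $P\subseteq X$ have density $s$. Lemma 5 gives $\Lambda(w)\le1+\varepsilon$. The function $w\mathbf 1_{X\setminus P}$ has mean $1-s$, so Lemmas 5 and 6 give
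$$\Lambda(w\mathbf 1_{X\setminus P})\ge(1-s)^k-O(\varepsilon).$$

Given $\mathcal H$ and the tags, the expected number of kept cubes meeting $P$ is $n$ times the quantity in (2). By Hoeffding's inequality, the actual number exceeds this by $\varepsilon n$ with probability at most $\exp(-2\varepsilon^2d|X|/(kC))$. Since $d$ is large, we may take a union bound over all $2^{|X|}$ sets. Thus, with high probability, every set of density $s$ is met by at most
$$n\bigl(1-(1-s)^k+O(\varepsilon)\bigr)\tag{4}$$
surviving cubes.

Consider an optimal partition. Assign each cluster to a common corner, as allowed by Lemma 3. Let $n_x\le2d$ be the number of fingerprints assigned to $x$. Then $2\,\mathrm{OPT}\le\sum_xn_x^2$. Let $s_\theta$ be the density of $P_\theta=\{x:n_x>\theta\}$. We have the two identities
$$\sum_xn_x^2=\int_0^{2d}\sum_{x\in P_\theta}n_x\,d\theta,\qquad \sum_xn_x^2=|X|\int_0^{2d}2\theta s_\theta\,d\theta .$$
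Bound the inner sum in the first by (4), and take twice the first minus the second. Using $|X|=kn/d$ and substituting $u=\theta/d$, we get
$$\sum_xn_x^2\le2nd\int_0^2\max_{0\le s\le1}\bigl(1-(1-s)^k-kus\bigr)\,du+O(\varepsilon nd).$$
The maximum is zero for $u\ge1$. For $u\le1$ it is attained at $(1-s)^{k-1}=u$ and equals $1-ku+(k-1)u^{k/(k-1)}$. The integral is therefore
$$1-\frac k2+\frac{(k-1)^2}{2k-1}=\frac{k}{2(2k-1)},$$
as required. □

As $\varepsilon\to0$, the quotient of the bounds in Lemmas 4 and 7 tends to $(k-1)(2k-1)/k^2$. An algorithm with a smaller constant ratio would distinguish the two cases of the UGC with bounded error. This establishes the following theorem.

**Theorem 1** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $m_1,\dots,m_t\ge2$ be fixed integers with sum $p$ and product $k\ge3$. No randomized polynomial-time algorithm approximates IECMV($p$) with a constant ratio smaller than*
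$$\Bigl(1-\frac1k\Bigr)\Bigl(2-\frac1k\Bigr)=2-\frac3k+\frac1{k^2},$$
*even on instances of frequency at most $k$.*

**Corollary 1** *Under the same assumptions, IECMV($p$) cannot be approximated in polynomial time with ratio $2-4\cdot3^{-p/3}$ for any fixed $p\ge4$. For each fixed $k\ge3$, the ratio $2-3/k$ cannot be achieved on instances of IECMV($k$) of frequency at most $k$.*

**Proof:** Write $p$ as a sum of 3's and at most one 2 or 4. The product is at least $0.9\cdot3^{p/3}$, which gives the first claim. For the second, take $t=1$ and $m_1=k$. □

## 5 Approximation of IECMV($p$)

This section needs no complexity assumptions. We round a linear program, and use its dual to show that an optimal solution cannot spread its value too thinly over pairs. Theorem 2 states the outcome.

**Theorem 2** *On instances of frequency $k$, IECMV($p$) can be approximated deterministically with ratio $2-1/k\le2-2^{-p}$, in time polynomial in $n=|F|$, $l$ and $2^p$.*

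**Proof:** List the maximal clusters $K$ by going through the at most $n2^p$ resolved vectors. Use a variable $x_{uK}\ge0$ for each $u\in K$, and an unrestricted variable $y_{uvK}$ for each unordered pair $\{u,v\}\subseteq K$. Solve
$$\max\sum_K\sum_{\{u,v\}\subseteq K}y_{uvK}\quad\text{subject to}\quad\sum_{K\ni u}x_{uK}=1,\quad y_{uvK}\le x_{uK},\quad y_{uvK}\le x_{vK}.\tag{5}$$
Let $\mathrm{LP}$ be the optimum. Assigning each cluster of a partition to a maximal cluster containing it shows that $\mathrm{LP}\ge\mathrm{OPT}$. In an optimal solution, $y_{uvK}=\min(x_{uK},x_{vK})$. Put $y_{uv}=\sum_Ky_{uvK}\in[0,1]$. Sums of the $y_{uv}$ below range over unordered pairs.

We first claim that
$$\sum y_{uv}^2\ge\mathrm{LP}/k.\tag{6}$$
The dual of (5) minimizes $\sum_u\sigma_u$ subject to
$$\lambda_{uvK}\ge0,\qquad\lambda_{uvK}+\lambda_{vuK}=1,\qquad\sigma_u\ge\sum_{v\in K\setminus\{u\}}\lambda_{uvK}.$$
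Take an optimal dual solution. By complementary slackness, $\lambda_{uvK}>0$ implies $y_{uvK}=x_{uK}$. Also, $x_{uK}>0$ implies equality in the last constraint. Hence
$$\sum y_{uv}^2\ge\sum_K\sum_{\{u,v\}\subseteq K}y_{uvK}^2=\sum_u\sum_{K\ni u}x_{uK}^2\sum_{v\in K\setminus\{u\}}\lambda_{uvK}=\sum_u\sigma_u\sum_{K\ni u}x_{uK}^2 .$$
Each $\sigma_u$ is nonnegative. The last inner sum is at least $1/k$, since it is the sum of squares of at most $k$ numbers adding up to 1. As $\sum_u\sigma_u=\mathrm{LP}$, this proves (6).

Now let $W$ be the set of fingerprints not yet clustered. For $\theta\in(0,1]$, put $S(K,\theta)=\{u\in W\cap K:x_{uK}\ge\theta\}$. For $S\subseteq W$, define
$$\mathrm{gain}(S)=\binom{|S|}2-\sum_{\substack{\{u,v\}\subseteq W\\ \{u,v\}\cap S\ne\emptyset}}\frac{y_{uv}}{2-y_{uv}}.$$
The rounding proceeds as follows.

```
Algorithm    Level Clustering
1        solve the linear program (5)
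2        W := F
3        while W is not empty do
3.1          S := a nonempty set S(K, θ) of largest gain
3.2          report S as a cluster
3.3          W := W \ S
         endwhile
End  Level Clustering
```

Each $K$ gives at most $n$ different nonempty candidates, so the running time is as stated.

Sum over $K$ and integrate over $\theta$. A pair $\{u,v\}\subseteq W$ is contained in $S(K,\theta)$ with total measure $y_{uv}$, and meets it with total measure $2-y_{uv}$. Therefore
$$\sum_K\int_0^1\mathrm{gain}(S(K,\theta))\,d\theta=0 .$$
Empty sets contribute zero, and nonempty sets have positive total measure. Thus the set chosen in line 3.1 has nonnegative gain.

Every pair is subtracted in exactly one iteration. By the Cauchy–Schwarz inequality and (6), if $\mathrm{LP}>0$ the output has value at least
$$\sum\frac{y_{uv}}{2-y_{uv}}\ge\frac{\mathrm{LP}^2}{2\,\mathrm{LP}-\sum y_{uv}^2}\ge\frac{\mathrm{LP}}{2-1/k}.$$
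If $\mathrm{LP}=0$, there is nothing to prove. □

The proof uses only the list of maximal clusters. It therefore also gives the ratio $2-1/k$ for maximum edge clique partition in any graph whose maximal cliques are listed and whose vertices each lie in at most $k$ of them.

For one missing value, the standard threshold rounding for two labels does better.

**Theorem 3** *IECMV(1) can be solved exactly in polynomial time.*

**Proof:** Solve (5) with one set $K$ for each resolved vector, consisting of all fingerprints that it resolves. A fingerprint $u$ has at most one resolved vector of even Hamming weight and at most one of odd weight. Let $e_u$ be the variable of the even one, or zero if there is none.

Choose $\theta\in(0,1)$ uniformly. Assign $u$ to its even vector if $e_u\ge\theta$, and to its odd vector otherwise. Two members of $K$ are both assigned to $K$ with probability $\min(x_{uK},x_{vK})$. The expected value is thus $\mathrm{LP}$, and one of the at most $n+1$ possible outcomes is optimal. □

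## 6 Concluding remarks and open problems

We have shown that IECMV($p$) can be approximated with a ratio below 2 for every fixed $p$. Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its approximation threshold for fixed $p\ge4$ lies between $2-4\cdot3^{-p/3}$ and $2-2^{-p}$. Under the same assumptions, the threshold at frequency $k\ge3$ lies between $2-3/k$ and $2-1/k$. We leave the following questions open.

1. What is the right constant in the exponent? Our reduction uses about $3^{p/3}$ of the $2^p$ resolved vectors of a fingerprint, because Lemma 6 relies on a product of stars. Does a larger pattern satisfy a similar inequality, or can an algorithm exploit its failure?

2. What is the right constant between 1 and 3 for bounded frequency?

3. What is the threshold for IECMV(2)? The problem is APX-hard, and Theorem 2 gives the ratio $7/4$.

4. Can a hardness factor $2-2^{-\Omega(p)}$ be obtained by a deterministic reduction, or directly from the PCP theorem?
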